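# Sharp Loss from Linear Block Constraints in Approximation of Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real multilevel matrix with linear constraints at each level is approximated by sums of Kronecker products in a Schatten or entrywise $p$-norm, $2\le p\le\infty$. For arbitrary constraints imposed on blocks of unrestricted size, it is proved that requiring the factors to satisfy the same constraints multiplies the error, in the worst case, by exactly the product of the complete projection constants of the levels. Allowing any constant multiple of the number of terms does not reduce this loss. For two-level Toeplitz matrices of sufficiently large order, Toeplitz factors may need exponentially more terms than general factors to come within a fixed multiple of the spectral error.

**AMS subject classifications:** 15A69, 15B05, 41A65, 46L07

**Key words:** Tensors, linear constraints, low rank approximation, multilevel matrices, spectral norm, projection constants, Toeplitz matrices.

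## 1. Introduction

Fast algorithms for a structured multilevel matrix often start from a short sum of Kronecker products whose factors have the same structure. In the Frobenius norm this requirement costs nothing. This was shown for Toeplitz structure in [7], for general linear constraints and two levels in [12], and for any number of levels by Tyrtyshnikov [17]. Later results on inherited structure are in [1, 5, 9]. For operators the spectral norm is more natural, and there the Frobenius solution can be far from optimal [3]. Reduction by orthogonal projection is also known to fail for other tensor norms [4]. We determine what becomes of the theorem of [17] when the norm is changed and the constrained approximation may be chosen in any way.

Let $M_n$ be the space of real matrices of order $n$, with $\langle X,Y\rangle=\operatorname{tr}X^\top Y$. Throughout, $\|\cdot\|$ is either the Schatten $p$-norm or the entrywise $p$-norm, with a fixed $2\le p\le\infty$. For $p=\infty$ these are the spectral and Chebyshev norms.

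Fix $s\ge2$ and nonzero subspaces $L_j\subset M_{n_j}$, $1\le j\le s$, each given by equations $\sum c_{ab}u_{ab}=0$. Given block sizes $m_1,\dots,m_s$, call a matrix of order $n_jm_j$ an *admissible factor* at level $j$ if its blocks $u_{ab}\in M_{m_j}$ satisfy these equations, that is, if it belongs to $L_j\otimes M_{m_j}$. A level without constraints corresponds to $L_j=M_1$. An *admissible matrix* is an element

$$A\in(L_1\otimes M_{m_1})\otimes\cdots\otimes(L_s\otimes M_{m_s}).$$

Put

$$e_r(A)=\inf\Big\|A-\sum_{t=1}^rU_t^{(1)}\otimes\cdots\otimes U_t^{(s)}\Big\|,\qquad U_t^{(j)}\in M_{n_jm_j},\tag{1.1}$$

and let $e_r^L(A)$ be the same infimum over admissible factors. We use infima because for $s>2$ a minimizer need not exist [2].

For a linear map $T$ on $M_n$ and a subspace $L\subset M_n$, set

$$\|T\|_c=\sup_N\ \sup_{E\in M_n\otimes M_N,\ \|E\|\le1}\|(T\otimes\mathrm{id})E\|,\qquad\lambda(L)=\min_P\|P\|_c,$$

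where $P$ runs over all projections of $M_n$ onto $L$. We call $\lambda(L)$ the *complete projection constant*. For the spectral norm, $\|T\|_c$ is the completely bounded norm [13]. For entrywise norms it is the ordinary norm of $T$. Projecting each factor gives the elementary bound

$$e_r^L(A)\le\Lambda\,e_r(A),\qquad\Lambda=\lambda(L_1)\cdots\lambda(L_s).\tag{1.2}$$

For $p=2$ we have $\Lambda=1$, in agreement with [17].

The main result, Theorem 3.1, says that when block sizes are unrestricted, the constant in (1.2) is the best possible for *every* choice of $L_1,\dots,L_s$. It remains so if the constrained approximation may use $r(\log r)^{1/3}$ terms. Thus block symmetry $u_{ab}=u_{ba}$, $1\le a,b\le n$, at all levels costs exactly $((n+1)/2)^s$ in the spectral norm. The examples need large blocks at two levels only. If two levels are unconstrained, all constraints may act on scalar entries.

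The closest earlier lower bounds known to us come from the theory of $s$-numbers [15]. For $s=2$, the Chebyshev norm and constraints in one direction, the two errors are Gelfand and approximation numbers. The width estimates of Kashin [8] and of Garnaev and Gluskin [6] give special subspaces with a large loss, which persists with exponentially more terms. We know of no earlier result giving the exact loss for arbitrary prescribed constraints.

Section 4 treats ordinary two-level Toeplitz matrices, with $m_1=m_2=1$. We prove that in the spectral norm $2^{cr}$ terms with Toeplitz factors may fail to come within a prescribed multiple of the error of $r$ general terms.

## 2. Minimal projections of tensors

Denote by $\|\cdot\|_*$ the dual norm, which is of the same type with the conjugate exponent $p'$. Both norms are multiplicative under Kronecker products. Neither changes under permutations of rows and columns or bordering by zeros, so we may reorder Kronecker factors freely. The norm of a block diagonal matrix is the $\ell_p$-norm of the norms of its blocks, and deleting off-diagonal blocks does not increase the norm.

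A *certificate of value* $\gamma$ for a subspace $X\subset M_n$ consists of a subspace $G\subset M_N$ and matrices

$$C\in X\otimes M_N,\qquad D\in M_n\otimes G,\qquad\Phi\in M_n\otimes M_N$$

such that

$$\|C+D\|\le1,\qquad\|\Phi\|_*\le1,\qquad\Phi\perp X\otimes G,\qquad\langle\Phi,C\rangle=\gamma.\tag{2.1}$$

The first lemma is a form of the standard trace duality for minimal projections (cf. [10]).

**Lemma 2.1.** *If $0<\gamma<\lambda(L)$, then $L$ has a certificate of value $\gamma$.*

*Proof.* Every linear map on $M_n$ is a combination of maps $U\mapsto e_{ab}Ue_{cd}$, where the $e_{ab}$ are matrix units. Hence $\|\cdot\|_c$ is a finite norm. Let $\mathcal K$ be the set of all functionals

$$T\mapsto\langle\Phi,(T\otimes\mathrm{id})E\rangle,\qquad\|E\|\le1,\quad\|\Phi\|_*\le1,$$

with arbitrary $N$. This set is symmetric. It is also convex: for $0<\alpha<1$ take the direct sums in the second factor

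$$E=\alpha^{1/p}E_1\oplus(1-\alpha)^{1/p}E_2,\qquad\Phi=\alpha^{1/p'}\Phi_1\oplus(1-\alpha)^{1/p'}\Phi_2.$$

Its support function is $\|\cdot\|_c$, so its closure is the dual unit ball. The dimension being finite, $\mathcal K$ contains all functionals of norm less than one.

The projections onto $L$ form an affine set at distance $\lambda(L)$ from zero. By the Hahn–Banach theorem, some functional of norm $\gamma/\lambda(L)<1$ equals $\gamma$ on this whole set. Represent it by $E$ and $\Phi$, fix a projection $P$, and put

$$C=(P\otimes\mathrm{id})E,\qquad D=E-C,\qquad G=\{Y:\ \langle\Phi,U\otimes Y\rangle=0\text{ for all }U\in L\}.$$

Only the inclusion $D\in M_n\otimes G$ needs checking. Write $D=\sum_aZ_a\otimes Y_a$, where the $Z_a$ form a basis of $\ker P$. Given $a$ and $U\in L$, let $T$ send $Z_a$ to $U$ and vanish on $L$ and on the other basis matrices. Then $P+T$ is a projection onto $L$. Hence the functional vanishes at $T$, which means $\langle\Phi,U\otimes Y_a\rangle=0$. □

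**Lemma 2.2.** *The subspace $X=L_1\otimes\cdots\otimes L_s$ has certificates of value arbitrarily close to $\Lambda$ in which $N$ is a power of two and $G$ has an orthogonal basis of rational matrices.*

*Proof.* Take certificates $(G_j,C_j,D_j,\Phi_j)$ for the $L_j$ and put

$$C=\bigotimes_jC_j,\qquad D=\bigotimes_j(C_j+D_j)-C,\qquad\Phi=\bigotimes_j\Phi_j,$$

$$G=\sum_jM_{N_1}\otimes\cdots\otimes G_j\otimes\cdots\otimes M_{N_s}.$$

Each term in the expansion of $D$ contains some $D_j$, so $D\in M_n\otimes G$ with $n=n_1\cdots n_s$. The relations $\Phi_j\perp L_j\otimes G_j$ give $\Phi\perp X\otimes G$. We obtain a certificate whose value is the product of the values. Bordering by zeros makes $N$ a power of two.

Approximate a basis of $G$ by rational matrices. Their span is $QG$ for an orthogonal operator $Q$ on $M_N$ as close to the identity as we wish. Replace $G$ by $QG$ and apply $\mathrm{id}\otimes Q$ to $C,D,\Phi$. All conditions are preserved, except that the two norms in (2.1) may slightly exceed one. Rescaling repairs this with an arbitrarily small change of the value. Finally, orthogonalize the rational basis without normalizing it. □

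## 3. Constrained approximations of tensors

We must turn a certificate into a matrix for which low rank corrections are useless. We do so by multiplying it by Hadamard matrices, which lose nothing in the duality between the norms.

Let $\Omega$ be block diagonal with Hadamard blocks of equal order. Its singular values are all equal, and so are the moduli of its nonzero entries. Therefore

$$\|\Omega\|\,\|\Omega\|_*=\|\Omega\|_F^2.\tag{3.1}$$

If $Y$ is block diagonal with the same number of blocks, each of $\nu$ times larger order, then Hölder's inequality and $p\ge2$ give

$$\frac{\|Y\|_F}{\|\Omega\|_F}\le\nu\,\frac{\|Y\|}{\|\Omega\|}.\tag{3.2}$$

Fix $N$ and $G$ as in Lemma 2.2. Let $\mathcal V$ be the space of block diagonal matrices with $q$ blocks from $M_N$, and let $\mathcal G\subset\mathcal V$ consist of those whose sum of blocks lies in $G$. Then

$$\mathcal G=\mathcal G_0\oplus(I_q\otimes G),\qquad\mathcal G\perp I_q\otimes G^\perp,\qquad d:=\dim\mathcal G\le qN^2,$$

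where $\mathcal G_0$ is the subspace with zero sum of blocks.

**Lemma 3.1.** *For infinitely many $q$ there are $W_1,\dots,W_u\in\mathcal G$, all of whose diagonal blocks are Hadamard matrices, such that the operator $S:Y\mapsto\sum_a\langle W_a,Y\rangle W_a$ satisfies*

$$\frac{\operatorname{tr}S^2}{(\operatorname{tr}S)^2}=\frac{1+O(q^{-2})}{d}.\tag{3.3}$$

*The implied constant does not depend on $q$.*

*Proof.* Let $H$ be a fixed Hadamard matrix of order $N$ with its rows and columns multiplied by independent uniform signs. Its entries are uncorrelated, so $\mathbb E\langle H,Y\rangle H=Y$ for all $Y$. In particular, every rational matrix is a rational combination of Hadamard matrices.

The negative of a Hadamard matrix is again Hadamard. Hence, after a rational rescaling, each element $g$ of the orthogonal basis of $G$ is the arithmetic mean of a finite list of Hadamard matrices. Let $q$ be a large even multiple of the lengths of these lists.

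By the second moment of a random $W$ we mean the operator $Y\mapsto\mathbb E\langle W,Y\rangle W$. Suppose that $Y_1,\dots,Y_q\in M_N$ have zero sum and are placed on the diagonal in uniformly random order. The resulting matrix has mean zero and second moment

$$\frac q{q-1}\Big(I_q-\frac1q\mathbf 1\mathbf 1^\top\Big)\otimes\Sigma,\qquad\Sigma=\frac1q\sum_\tau\langle Y_\tau,\cdot\rangle Y_\tau,\tag{3.4}$$

on $\mathcal V\cong\mathbb R^q\otimes M_N$. Indeed, equal positions contribute $\Sigma$ and distinct positions contribute $-\Sigma/(q-1)$.

Consider two kinds of random elements of $\mathcal G$.

*Type $0$.* Place $q/2$ copies of $H$ and $q/2$ copies of $-H$ in random order. By (3.4), the second moment is $q/(q-1)$ times the orthogonal projector onto $\mathcal G_0$.

*Type $g$.* Repeat the list for $g$ up to length $q$ and place it in random order. Subtract $I_q\otimes g$ and apply (3.4), where now $\operatorname{tr}\Sigma\le N^2$. The second moment is therefore $q\|g\|_F^2$ times the projector onto the line through $I_q\otimes g$, plus an operator on $\mathcal G_0$ of norm at most $2N^2$.

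Choose each type $g$ with probability $1/(q\|g\|_F^2)$, and type $0$ with the remaining probability $1-O(1/q)$. The second moment of this mixture is the identity on $I_q\otimes G$ and is within $O(1/q)$ of the identity on $\mathcal G_0$. So its $d$ eigenvalues $\mu_i$ on $\mathcal G$ are all $1+O(1/q)$. If $\bar\mu$ is their mean, then

$$\frac{d\sum\mu_i^2}{(\sum\mu_i)^2}=1+\frac{\sum(\mu_i-\bar\mu)^2}{d\bar\mu^2}=1+O(q^{-2}).$$

All probabilities are rational, so the mixture is the uniform distribution on a finite list $W_1,\dots,W_u$ with repetitions. □

**Theorem 3.1.** *Let $s\ge2$ and $2\le p\le\infty$, and let $L_1,\dots,L_s$ be arbitrary nonzero subspaces. Then (1.2) holds for all block sizes, all admissible $A$ and all $r$. Conversely, for every $\varepsilon>0$ there are arbitrarily large $r$ and admissible matrices $A$, with suitable $m_1,m_2$ and with $m_3=\dots=m_s=1$, such that*

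$$e_r(A)\le1,\qquad e_R^L(A)\ge\Lambda-\varepsilon\quad\text{for all }R\le r(\log r)^{1/3}.$$

*Proof.* Let $P_j$ be a projection with $\|P_j\|_c=\lambda(L_j)$. Applying $P_j\otimes\mathrm{id}$ at level $j$ fixes $A$ and makes the $j$th factors in (1.1) admissible. It multiplies the error by at most $\lambda(L_j)$. Doing this for all $j$ proves (1.2).

*Construction.* Put $n=n_1\cdots n_s$ and fix a certificate from Lemma 2.2 of positive value $\gamma>\Lambda-\varepsilon$. Take $W_1,\dots,W_u$ from Lemma 3.1 and put

$$k=q^2,\qquad m_1=ku^{k-1},\qquad m_2=(qN)^k.$$

Label the diagonal matrix units $F_{i,a}$ of $M_{m_1}$ by an index $1\le i\le k$ and a tuple $a=(a_l)_{l\ne i}\in\{1,\dots,u\}^{k-1}$. Define $J:M_N\to M_{m_1}\otimes M_{m_2}$ by

$$J(Y)=\sum_{i,a}F_{i,a}\otimes W_{a_1}\otimes\cdots\otimes W_{a_{i-1}}\otimes(I_q\otimes Y)\otimes W_{a_{i+1}}\otimes\cdots\otimes W_{a_k}.$$

For $Z\in M_n\otimes M_N$ write $\widehat Z=(\mathrm{id}\otimes J)Z$. Up to a simultaneous permutation of rows and columns independent of $Z$, we have $\widehat Z=\Omega\otimes Z$. Here $\Omega$ is block diagonal with $m_1q^k$ Hadamard blocks of order $N^{k-1}$. Hence

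$$\|\widehat C+\widehat D\|\le\|\Omega\|,\qquad\|\widehat\Phi\|_*\le\|\Omega\|_*,\qquad\langle\widehat\Phi,\widehat C\rangle=\gamma\|\Omega\|_F^2.\tag{3.5}$$

Attach the factor $M_{m_1}$ to the first level and $M_{m_2}$ to the second. Then $A=\widehat C/\|\Omega\|$ is admissible.

*General factors.* Since $I_q\otimes G\subset\mathcal G$, we have $\widehat D\in M_n\otimes M_{m_1}\otimes\mathcal G^{\otimes k}$. Expand $\widehat D$ in the matrix units of $M_n$ and a basis of $\mathcal G^{\otimes k}$, with coefficients in $M_{m_1}$. This writes it as a sum of

$$r=n^2d^k$$

Kronecker products of $s$ factors. By (3.5), $e_r(A)\le1$.

*Admissible factors.* Let $B$ be a sum of $R\le r(\log r)^{1/3}$ products of admissible factors, and put $\delta=\|\widehat C-B\|/\|\Omega\|$. We show that $\delta\ge\gamma-o(1)$ as $q\to\infty$, uniformly in $B$.

Unfold the elements of $M_n\otimes M_{m_1}\otimes M_{m_2}$ into matrices whose columns are indexed by the entries of the last factor. The matrix $B$ lies in $X\otimes M_{m_1}\otimes M_{m_2}$, and its unfolding has rank at most $n_2^2R\le n^2R$. Project its second factor onto the diagonal matrices and its third onto $\mathcal V^{\otimes k}$. This keeps both properties, fixes $\widehat C$ and does not increase the error. We keep the name $B$ for the result. Now (3.2) applies to $\widehat C-B$ with $\nu=nN$ and gives

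$$\|B\|_F\le(\|C\|_F+nN\delta)\|\Omega\|_F.\tag{3.6}$$

Let $\Phi_0$ be the orthogonal projection of $\Phi$ onto $X\otimes M_N$. By (2.1), $0\ne\Phi_0\in X\otimes G^\perp$. Moreover, $\langle\widehat\Phi,B\rangle=\langle\widehat\Phi_0,B\rangle$. Let $\Psi$ be the unfolding of $\widehat\Phi_0$. Since the $F_{i,a}$ are orthonormal,

$$\Psi^\top\Psi=\sum_{i=1}^kS^{\otimes(i-1)}\otimes T\otimes S^{\otimes(k-i)},\qquad T=\sum_Y\langle I_q\otimes Y,\cdot\rangle\,I_q\otimes Y,$$

where $Y$ runs over the $n^2$ blocks of $\Phi_0$. These blocks lie in $G^\perp$, so $ST=TS=0$. Thus the $k$ summands have mutually orthogonal ranges. By (3.3) and $k=q^2$, the singular values $\sigma_1\ge\sigma_2\ge\dots$ of $\Psi$ satisfy

$$\frac{\sum\sigma_l^4}{\|\Psi\|_F^4}=\frac1k\,\frac{\operatorname{tr}T^2}{(\operatorname{tr}T)^2}\left(\frac{\operatorname{tr}S^2}{(\operatorname{tr}S)^2}\right)^{k-1}\le\frac c{k\,d^{k-1}},$$

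with $c$ independent of $q$. Von Neumann's trace inequality and the Cauchy–Schwarz inequality now yield

$$|\langle\widehat\Phi,B\rangle|\le\Big(\sum_{l\le n^2R}\sigma_l^2\Big)^{1/2}\|B\|_F\le\Big(n^2R\sum_l\sigma_l^4\Big)^{1/4}\|B\|_F\le\eta\,\|\Phi\|_F\|\Omega\|_F\|B\|_F,\tag{3.7}$$

where

$$\eta^4=\frac{c\,n^2R}{k\,d^{k-1}}=\frac{c\,n^4d}{k}\cdot\frac Rr\le\frac{c\,n^4N^2(\log r)^{1/3}}q.$$

Since $\log r=O(q^2\log q)$, we have $\eta\to0$.

Finally, write $\langle\widehat\Phi,\widehat C\rangle=\langle\widehat\Phi,\widehat C-B\rangle+\langle\widehat\Phi,B\rangle$ and divide by $\|\Omega\|_F^2$. From (3.1) and (3.5)–(3.7) we obtain

$$\gamma\le\delta+\eta\,\|\Phi\|_F(\|C\|_F+nN\delta).$$

The certificate does not depend on $q$. Hence $\delta\ge\Lambda-\varepsilon$ for all $B$ once $q$ is large enough. □

**Corollary 3.1.** *For every fixed integer $\kappa\ge1$, the supremum of $e^L_{\kappa r}(A)/e_r(A)$ over all block sizes, all $r$ and all admissible $A$ with $e_r(A)>0$ equals $\Lambda$. In particular, $e_r^L=e_r$ holds identically if and only if $\lambda(L_j)=1$ for every $j$.*

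We evaluate the constant for three kinds of constraints. These computations are classical and are included for convenience.

*Symmetry, spectral norm.* For the symmetric matrices in $M_n$ we have $\lambda=(n+1)/2$. A block matrix is the sum of its $n$ cyclic block diagonals, so transposition has complete norm at most $n$. Symmetrization therefore gives the upper bound. For the lower bound take $E=\sum e_{ab}\otimes e_{ba}$ and $\Phi=\frac1n\sum e_{ab}\otimes e_{ab}$. Then $\|E\|=\|\Phi\|_*=1$, and every projection $P$ onto the symmetric matrices gives

$$\langle\Phi,(P\otimes\mathrm{id})E\rangle=\frac1n\sum_{a,b}\langle e_{ba},Pe_{ab}\rangle=\frac{\operatorname{tr}P}n=\frac{n+1}2.$$

Reversing the rows of a $2\times2$ Toeplitz matrix makes it symmetric. So even the single block constraint $u_{11}=u_{22}$ at each level costs exactly $(3/2)^s$.

*Sparsity patterns, spectral norm.* Averaging a projection over sign changes of rows and columns turns it into deletion of the entries outside the pattern. Hence this deletion is a minimal projection. If the pattern is a union of rectangles with disjoint rows and disjoint columns, then $\lambda=1$. Otherwise some $2\times2$ submatrix contains exactly three positions of the pattern, and $\lambda\ge2/\sqrt3$ (see [11]). Indeed, deleting the entry $-1$ from the orthogonal matrix

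$$\frac1{\sqrt3}\begin{bmatrix}\sqrt2&1\\-1&\sqrt2\end{bmatrix}$$

raises its norm to $2/\sqrt3$. A block pattern repeated at all levels thus costs either nothing or at least $(2/\sqrt3)^s$.

*Zero sum, Chebyshev norm.* Let $L\subset M_n$, $n\ge2$, consist of the matrices with zero sum of entries. Averaging over permutations of the entries shows that subtraction of the mean is a minimal projection. Hence $\lambda=2-2/n^2$, and the loss at $s$ levels is $(2-2/n^2)^s$.

## 4. Toeplitz approximations of tensors

In this section $\|\cdot\|$ is the spectral norm and $s=2$. We work with Hankel matrices at the first level, since reversing the order of rows makes them Toeplitz. Auxiliary letters from Section 3 are used anew.

The construction combines lacunary Hankel matrices (cf. [14]) with Riesz products. Bounding a rank from below by a polynomial degree is an idea from communication complexity (cf. [16]).

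For $2\pi$-periodic functions, $\langle f,g\rangle$ is the mean of $f\bar g$ and $\|f\|_2$ is the corresponding norm. Given an integer $k\ge1$ and a real $\mu\ge4$, put

$$m=\lfloor e^{\mu/4}\rfloor,\qquad N=3^km,\qquad y(x)=\frac1{\sqrt{\mu k}}\sum_{j=1}^k\cos3^jx,\qquad w_t(x)=\prod_{j=1}^k(1+t\cos3^jx).$$

The sums $\sum\epsilon_j3^j$ with $\epsilon_j\in\{0,\pm1\}$ are distinct. So for $|t|\le1$ the function $w_t$ is nonnegative, has mean one and degree at most $N$, and

$$\|w_t\|_2=(1+t^2/2)^{k/2}\le e^{kt^2/4},\qquad\langle y,w_t\rangle=\beta t,\quad\text{where }\beta=\tfrac12\sqrt{k/\mu}.\tag{4.1}$$

**Lemma 4.1.** *There is a real even trigonometric polynomial $a$ of degree at most $N$ with $|a|\le1$ and $\|a-y\|_2\le2/m$.*

*Proof.* By convexity, $e^{t\cos x}\le\cosh t\,(1+\tanh t\cos x)$. Hence the mean of $e^{\pm\mu y}$ is at most $\cosh^k\sqrt{\mu/k}\le e^{\mu/2}$. Let $y_0$ be $y$ truncated to $[-1,1]$. Since $|y-y_0|^2\le e^{\mu(|y|-1)}$, we get $\|y-y_0\|_2^2\le2e^{-\mu/2}\le2/m^2$.

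Let $a$ be the Fejér mean of $y_0$ of degree $N$. The Fejér operator is a contraction in the uniform norm and in $\|\cdot\|_2$. It changes $y$ by at most $3^k\|y\|_2/(N+1)\le1/(2m)$. It remains to note that $\sqrt2+1/2<2$. □

Put $q=3N+1$. Let $\Gamma_h$ be the matrix of order $q^m$ with ones at the positions $i+j=h$, indices starting from zero, and zeros elsewhere. Let $Z$ be the cyclic shift of order $2N+1$. For a trigonometric polynomial $g$ of degree at most $N$ define

$$A_l(g)=\sum_{|\nu|\le N}\hat g(\nu)\,\Gamma_{q^l(2N+\nu)}\otimes Z^\nu,\qquad A=\sum_{l=0}^{m-1}A_l(a).\tag{4.2}$$

The matrix $A$ is real, Hankel at the first level and circulant at the second. The eigenvalues of $Z$ are $e^{-i\theta}$, where $\theta$ runs over the multiples of $2\pi/(2N+1)$. Diagonalizing $Z$ splits $A_l(g)$ into Hankel matrices built from the Fourier coefficients of the translates $g(\cdot-\theta)$.

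**Lemma 4.2.** *The matrix (4.2) satisfies $e_{2k}(A)\le5$.*

*Proof.* Split $A_l(g)$ into its *core*, where both first-level indices $i,j$ are at least $q^l$, and the remaining *edge*. The core of $A_l(a)$ has norm at most $\max|a|\le1$, since after diagonalization it consists of submatrices of Hankel matrices with symbols bounded by one. Its indices lie in $[q^l,q^{l+1})$. Hence the sum of all these cores also has norm at most one.

For fixed $\theta$, each column $j<q^l$ of the matrix obtained from $A_l(g)$ has length $\|g\|_2$ and is supported on the rows $i\equiv-j\pmod{q^l}$. These columns are therefore orthogonal. The same holds for the rows $i<q^l$. So the edge of $A_l(g)$ has norm at most $2\|g\|_2$.

Let $B$ be the sum of the edges of the $A_l(y)$. It involves only the $2k$ powers $Z^{\pm3^j}$, so it is a sum of $2k$ Kronecker products. We have $\|A-B\|\le1+2m\|a-y\|_2\le5$. □

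**Lemma 4.3.** *Suppose that $\|A-\sum_{i=1}^RU_i\otimes V_i\|\le K$, where $R\ge2$ and the $U_i$ are Hankel. Put*

$$\kappa=K+1,\qquad d=\lceil\tfrac12\log_2R\rceil,\qquad\Delta=(K+2)/\sqrt m.$$

*Then there is a complex polynomial $\varphi$ of degree at most $d$ such that, for $-1\le t\le1$,*

$$|\varphi(t)|\le2\kappa,\qquad|\varphi(t)-\beta t|\le\Delta e^{kt^2/4}+\kappa|t|^{d+1},\qquad|\varphi'(0)-\beta|\le\Delta\sqrt k.\tag{4.3}$$

*Proof.* Compress the second level of the error to the unit eigenvector of $Z$ with eigenvalue $e^{-i\theta}$. This gives a Hankel matrix $[h_\theta(i+j)]$ of norm at most $K$. Put

$$g_{l,\theta}(x)=\sum_{|\nu|\le N}h_\theta\big(q^l(2N+\nu)\big)e^{i\nu x}.$$

The first column shows that $\sum_l\|g_{l,\theta}\|_2^2\le K^2$. Write $\mathbb E$ for the average over $\theta$, and fix $l$ with $\mathbb E\|g_{l,\theta}\|_2^2\le K^2/m$.

The functions $z_\theta=a(\cdot-\theta)-g_{l,\theta}$ come from combinations of $U_1,\dots,U_R$, so they span a space of dimension at most $R$. They satisfy

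$$\mathbb E\|z_\theta\|_2^2\le\kappa^2,\qquad\mathbb E\|z_\theta-y(\cdot-\theta)\|_2^2\le\Delta^2.\tag{4.4}$$

The rows $q^l(N+i)$ and columns $q^l(N-j)$, $0\le i,j\le N$, of our Hankel matrix form the Toeplitz matrix with symbol $g_{l,\theta}$. By the Fejér–Riesz theorem, $w_t(\cdot-\theta)$ is the squared modulus of an analytic polynomial of degree at most $N$ and norm one. Thus $|\langle g_{l,\theta},w_t(\cdot-\theta)\rangle|\le K$. Consequently the polynomial

$$f(t)=\mathbb E\langle z_\theta,w_t(\cdot-\theta)\rangle=\sum_jf_jt^j$$

is bounded by $\kappa$ on $[-1,1]$. By (4.1) and (4.4),

$$|f(t)-\beta t|\le\Delta e^{kt^2/4},\qquad|f'(0)-\beta|\le\Delta\sqrt k.$$

Consider the matrix $\Xi=[\mathbb E\,\hat z_\theta(\nu)e^{i\nu'\theta}]$ with $|\nu|,|\nu'|\le N$. Its rank is at most $R$, and $\|\Xi\|_F\le\kappa$ by Parseval's identity. So its nuclear norm is at most $\kappa\sqrt R$. Expanding $w_t$ shows that $2^jf_j$ is a sum of distinct diagonal entries of $\Xi$. Hence $|f_j|\le2^{-j}\kappa\sqrt R$.

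Take $\varphi=\sum_{j\le d}f_jt^j$. Then $|f(t)-\varphi(t)|\le\kappa|t|^{d+1}$ on $[-1,1]$ and $\varphi'(0)=f'(0)$, which gives (4.3). □

**Theorem 4.1.** *For every $K_0\ge1$ there are $c,C>0$ such that, for all sufficiently large $r$, the following hold in the spectral norm.*

*(a) There is a real two-level Toeplitz matrix $A$ with $e_r(A)\le1$ whose distance from every sum of at most $2^{cr}$ Kronecker products of Toeplitz matrices exceeds $K_0$.*

*(b) With $2^{c\sqrt r}$ in place of $2^{cr}$, such a matrix exists with both level sizes at most $2^{Cr}$.*

*Proof.* Take $k=\lfloor r/2\rfloor$, divide the matrix (4.2) by five, and reverse the rows at its first level. Lemma 4.2 gives $e_r\le1$. Suppose that $R\ge2$ Toeplitz terms achieve error at most $K_0$. Then Lemma 4.3 applies with $K=5K_0$. Since $d\le\frac12\log_2R+1$, it suffices to bound $d$ from below. Constants below depend only on $K_0$.

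(a) Put $\tau=1/(32\kappa)$ and $\mu=4\tau^2k$, which is at least $4$ for large $k$. Then $\beta=8\kappa$ and $\Delta=O(e^{-\mu/8})$. By (4.3), the polynomial $\psi(t)=\varphi(t)-\beta t$ satisfies

$$|\psi(1/2)|\ge2\kappa\ge2,\qquad\max_{|t|\le\tau}|\psi(t)|\le O(e^{-\mu/16})+\kappa\tau^{d+1}.$$

The extremal property of Chebyshev polynomials gives $|\psi(1/2)|\le\tau^{-d}\max_{|t|\le\tau}|\psi(t)|$. Therefore

$$2\le O(\tau^{-d}e^{-\mu/16})+1/32,$$

and $d$ is at least a positive constant times $k$.

(b) Fix $\mu$, independently of $k$, so large that $\Delta\le1/(4\sqrt\mu)$. This is possible because $m$ grows exponentially in $\mu$. Both level sizes are then $2^{O(k)}$. By (4.3) and Bernstein's inequality,

$$\beta/2\le|\varphi'(0)|\le d\max_{|t|\le1}|\varphi(t)|\le2\kappa d.$$

Hence $d$ is at least a positive constant times $\sqrt k$. □

We end with the meaning of these results for computation. Any method whose factors are linear combinations of the fibres of the given array produces admissible factors. This includes minimal Frobenius approximation [17] and skeleton approximation. On the matrices of Theorem 3.1, none of these methods can improve on the factor $\Lambda$ by more than $\varepsilon$. For two-level Toeplitz matrices with level sizes at most $n$, Theorem 4.1(b) shows that $O(\log n)$ general terms can be better, by any fixed factor in the spectral norm, than $2^{c\sqrt{\log n}}$ Toeplitz terms.

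These are worst-case statements about large matrices. For prescribed block sizes the loss may be smaller than $\Lambda$, and nothing is claimed for $p<2$, where (3.2) fails.
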